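\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newenvironment{proofsketch}{\par\noindent\textit{Proof Sketch.} }{\hfill$\square$\par\medskip}

\newcommand{\ah}{\widehat{\alpha}}
\newcommand{\dhat}{\widehat{d}}
\newcommand{\nmin}{n_{\min}}
\newcommand{\nmax}{n_{\max}}
\newcommand{\nb}{\bar n}
\newcommand{\tb}{\bar t}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\FN}{\mathrm{FN}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{A Square-Root Law for Strategic Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

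\begin{document}
\maketitle

\begin{abstract}
We study a regulator who announces a p-value threshold to a firm that privately knows the effectiveness of its product and decides whether to run a trial, and of what size. Hossain, Chen and Chen proved that the optimal threshold $\alpha^*$ is at least a critical threshold $\ah$, which they compute by binary search. We determine $\alpha^*$ itself. The critical threshold is the cost of the smallest trial divided by the revenue from approval. A second quantity, $\gamma=\rho\sqrt{\nmin/\nb}$, compares the smallest allowed trial with the largest affordable one, where $\rho$ is the relative weight of the two errors. Under explicit conditions on the prior density and the smallest trial, we prove upper and lower bounds on $\alpha^*$ that match up to a constant factor. As $\ah$ and $\gamma$ tend to zero, we obtain $\alpha^*=\max\{\ah,(1+o(1))\gamma\}$. Thus $\ah$ is exactly optimal on one side of an explicit boundary and can be too strict by an unbounded factor on the other. For sufficiently large minimal trials, the same asymptotic law holds with exact binomial p-values and integer sample sizes.
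\end{abstract}

\section{Introduction}

When evidence is produced by the party that profits from approval, the significance level of a test also acts as an incentive. A drug developer who knows the regulator's p-value threshold can abandon a product, run the smallest trial the rules permit, or pay for a large trial that detects a small effect. A regulator who cares about both false positives and false negatives must anticipate these choices.

Hossain, Chen and Chen~\cite{hcc} model this as a Stackelberg game. A trial of size $n\in[\nmin,\nmax]$ costs $c_0+cn$, and approval earns $R$. They define the critical threshold $\ah$ as the level at which exactly the effective products enter. Their main result~\cite[Theorem~4.3]{hcc} is that the optimal threshold satisfies $\alpha^*\ge\ah$, and that $\ah$ can be approximated to accuracy $\delta$ in time $O(\log^2(1/\delta)\log\nmax)$. They suggest that $\alpha^*$ may be near $\ah$ when false positives are very costly. The theorem gives no upper bound on $\alpha^*$, and it does not say when the lower bound is accurate.

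We answer both questions in the same model. Let $\lambda_{fp},\lambda_{fn}$ be the weights of the two error rates, and let $\pi_0,\pi_1$ be the prior shares of ineffective and effective products. The equilibrium is governed by two numbers:
\begin{equation}\label{eq:two}
\ah=\frac{c_0+c\nmin}{R},\qquad
\gamma=\rho\sqrt{\frac{\nmin}{\nb}},\qquad\text{where}\quad
\rho=\frac{\lambda_{fn}\pi_0}{\lambda_{fp}\pi_1},\quad
\nb=\min\Big\{\nmax,\frac Rc\Big\}.
\end{equation}
Our contributions are as follows.

\begin{enumerate}[leftmargin=2em,itemsep=2pt]
\item \textbf{Matching Bounds on the Optimal Threshold:} Suppose that the prior density near the baseline is within a factor $H$ of its maximum, that $\ah\le1/4$, and that $\nmin$ is at least a constant times $\log(1/\ah)$ (Assumption~\ref{as:reg}). If $H\gamma\le1/60$, then
\[
\max\{\ah,\ \gamma/(8H)\}\ \le\ \alpha^*\ \le\ \max\{\ah,\ 15H\gamma\}.
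\]
In particular, $\alpha^*=\ah$ exactly whenever $15H\gamma\le\ah$ (Theorem~\ref{thm:main}(a)).

\item \textbf{The Sharp Constant:} As $\ah$ and $\gamma$ tend to zero, with $\nmin/\log(1/\ah)\to\infty$,
\[
\alpha^*=\max\{\ah,\ (1+o(1))\gamma\}.
\]
The shape of the prior drops out. We also find the optimal loss to first order (Theorem~\ref{thm:main}(b)). When trial sizes are uncapped and revenue is large, $\alpha^*$ scales like $\sqrt{c\nmin/R}$, whereas $\ah$ is linear in $1/R$.

\item \textbf{Exact Tests:} The analysis in~\cite{hcc} uses a normal approximation and treats $n$ as a real variable. Without these simplifications, the monotonicity on which it rests can fail. We show that $\alpha^*\sim\max\{\ah,\gamma\}$ still holds once $\nmin$ exceeds a fixed power of $\log(1/\ah)$ (Theorem~\ref{thm:exact}).
\end{enumerate}

The square root has a simple explanation. Lower the critical $z$-value by $\delta$. Ineffective agents who enter use $\nmin$ samples, so a band of them of width proportional to $\delta/\sqrt{\nmin}$ gains approval probability about $\alpha$. The marginal effective agents turn out to use almost $\nb$ samples, so a band of width proportional to $\delta/\sqrt{\nb}$ gains approval probability about $1$. The two effects balance at $\alpha=\gamma$. Most of the work lies in justifying the second effect, because the agent's utility is not concave and the best response jumps.

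\paragraph{Additional Related Works:} The idea that the deterring test level is a cost-to-benefit ratio is due to Tetenov~\cite{tetenov}. The formula for $\ah$ in~\eqref{eq:two} is that ratio for the cheapest trial, and we claim no novelty for it. Cost-based levels also appear in Bates et al.~\cite{bates23} and Viviano, W\"uthrich and Niehaus~\cite{viviano}. Bates et al.~\cite{bates22} characterize deterring contracts through e-values. Shi, Bates and Wainwright treat risk-sensitive agents~\cite{shi24} and menus of tests for heterogeneous agents~\cite{shi25}. Recent sequential models study optimal subsidies~\cite{artola} and deterrence under optional stopping~\cite{chugg}. Braganza~\cite{braganza} models profit-maximizing sample sizes in academic research. To our knowledge, none of this work locates the optimal threshold in the game of~\cite{hcc}.

Without incentives, choosing a level to balance the two errors is classical; see Rubin and Sethuraman~\cite{rubin} for asymptotics and Isakov, Lo and Montazerhodjat~\cite{isakov} for drug approval. Our comparison of best responses is a revealed-preference argument of the kind used in monotone comparative statics~\cite{topkis,milgrom}.

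\section{Model}

\paragraph{Preliminaries:} We recall the game of~\cite{hcc}. An agent owns a product that succeeds on each instance independently with probability $\mu\in(0,1)$. The type $\mu$ is private and is drawn from a public density $q$ with CDF $Q$. The product is \emph{effective} if $\mu\ge\mu_b$, where $\mu_b\in(0,1)$ is a baseline. We assume that $\pi_0=Q(\mu_b)$ and $\pi_1=1-\pi_0$ are positive. The agent may abstain and receive $0$, or pay $c_0+cn$ for a trial of size $n\in[\nmin,\nmax]$ and receive $R$ upon approval. Here $c,R>0$, $c_0\ge0$ and $1\le\nmin\le\nmax\le\infty$. We take~\eqref{eq:two} as the definition of $\ah$ and assume $\ah<1$. Proposition~\ref{prop:mono} confirms that this agrees with the definition in~\cite{hcc}.

\paragraph{Hypothesis Testing:} Let $\phi$ and $\Phi$ be the standard normal density and CDF. Put $\sigma(\mu)=\sqrt{\mu(1-\mu)}$ and $\sigma_b=\sigma(\mu_b)$. We identify a threshold $\alpha$ with its critical value $d=\Phi^{-1}(1-\alpha)$, so a larger $d$ means a stricter test. We write $\dhat$ for the critical value of $\ah$. We describe a trial by $t=\sqrt n$. Under the normal approximation of~\cite{hcc}, the trial passes with probability $\Phi(y)$, where
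\begin{equation}\label{eq:score}
y=y(t;d,\mu)=\frac{t(\mu-\mu_b)-d\sigma_b}{\sigma(\mu)}
\end{equation}
is its \emph{score}. The score is affine in $t$ with slope $s(\mu)=(\mu-\mu_b)/\sigma(\mu)$. Until Section~\ref{sec:exact} we use this pass probability and let $n$ be real.

\paragraph{Game Theoretic Model:} A trial with $n>R/c$ always loses money, so we restrict to $t\in[t_0,\tb]$, where $t_0=\sqrt{\nmin}$ and $\tb=\sqrt{\nb}$. Put $\kappa=c/R$. In units of $R$, a trial has utility
\begin{equation}\label{eq:utility}
\Phi(y)-\ah-\kappa(t^2-t_0^2),\qquad\text{and we have}\quad \kappa t_0^2\le\ah,\quad \kappa\tb^{\,2}\le1 .
\end{equation}

\begin{definition}[Approval Probability and Loss]
Let $A(d,\mu)$ be the probability that type $\mu$ is approved when it best responds, with $A=0$ if it abstains. Ties are broken by any measurable rule. For weights $\lambda_{fp},\lambda_{fn}>0$, the principal's loss is $\Loss(\alpha)=\lambda_{fp}\FP+\lambda_{fn}\FN$, where
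\[
\FP=\frac1{\pi_0}\int_0^{\mu_b}A(d,\mu)q(\mu)\dd\mu,\qquad
\FN=\frac1{\pi_1}\int_{\mu_b}^1(1-A(d,\mu))q(\mu)\dd\mu .
\]
An optimal threshold $\alpha^*$ is any minimizer of $\Loss$ over $[0,1]$.
\end{definition}

Our finite bounds need prior mass on the types that a minimal trial cannot reliably tell apart from the baseline. These form the window
\[
W=\{\mu\in[0,1]:\ t_0|\mu-\mu_b|\le\dhat\,(\sigma_b+\sigma(\mu))\}.
\]

\begin{assumption}\label{as:reg}
We have $\ah\le1/4$ and $\eps:=\dhat/(\sigma_b\sqrt{\nmin})\le1/4$. For some $M>0$ and $H\ge1$, we have $q\le M$ on $(0,1)$ and $q\ge M/H$ on $W$.
\end{assumption}

Since $\dhat^{\,2}\le2\log(1/\ah)$, the condition on $\eps$ holds if $\nmin\sigma_b^2\ge32\log(1/\ah)$. Our asymptotic results use the following regime.

\begin{definition}[Small-Threshold Sequence]\label{def:seq}
Fix $\mu_b$ and a bounded density $q$ that is continuous at $\mu_b$, with $q_b:=q(\mu_b)>0$. A small-threshold sequence is any sequence of values of $(R,c_0,c,\nmin,\nmax,\lambda_{fp},\lambda_{fn})$ along which
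\[
\ah\to0,\qquad \gamma\to0,\qquad \nmin/\log(1/\ah)\to\infty .
\]
\end{definition}

Along such a sequence, $\eps\to0$ and $W$ shrinks to $\{\mu_b\}$. Hence Assumption~\ref{as:reg} eventually holds with the constants $M=\sup q$ and $H=2M/q_b$.

\section{Agent Best Response}\label{sec:agent}

We begin with a way to compare best responses that allows corner solutions, ties and jumps. Full proofs for this section are in Appendix~\ref{app:agent}. For an affine function $\ell$ on $[t_0,\tb]$, consider an agent whose trial $t$ has score $\ell(t)$. An \emph{optimal score} for $\ell$ is the score of a best response, with abstention counted as $-\infty$.

\begin{lemma}\label{lem:compare}
Let $\ell_1,\ell_2$ be affine with slopes $s_1,s_2$, where $s_2>0$ if $s_1>0$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $\ell_2(t)-\ell_1(t)>t\,(s_1-s_2)_+$ on $[t_0,\tb]$, then every optimal score for $\ell_2$ is at least every optimal score for $\ell_1$.
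\item If $s_2\ge s_1$, the trial $t^*$ is a best response for $\ell_1$, and $\ell_2(t^*)>\ell_1(t^*)$, then every optimal score for $\ell_2$ is at least $\ell_1(t^*)$.
\end{enumerate}
\end{lemma}

To apply the lemma we need the derivatives of the score. Let $x=\mu_b+d\sigma_b/t$ be the sample mean needed to pass, and write $\sigma=\sigma(\mu)$. Then $\partial_dy=-\sigma_b/\sigma$ and $\partial_\mu y=\tau/\sigma$, where
\begin{equation}\label{eq:tau}
\tau(t;d,\mu)=t\Big(1-\frac{(\mu-x)(1-2\mu)}{2\sigma^2}\Big)=\frac t2\Big(\frac x\mu+\frac{1-x}{1-\mu}\Big).
\end{equation}
Call $d$ \emph{regular} if $x\in(0,1)$ at $t=t_0$, and hence at every $t\ge t_0$. The regular values form an open interval containing $0$, and on it $\tau\ge t/2$. Taking $d=0$ shows that $t\,s'(\mu)=\tau(t;0,\mu)/\sigma>0$. Under Assumption~\ref{as:reg}, every $d\in[0,\dhat]$ is regular, because $0\le x-\mu_b\le\eps\sigma_b^2<1-\mu_b$.

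\begin{proposition}\label{prop:mono}
\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For every type $\mu$, the approval probability is non-decreasing in $\alpha$ on $[0,1]$.
\item If $d$ is regular, then $A(d,\cdot)$ is non-decreasing, with limits $0$ and $1$ at the ends of $(0,1)$.
\item If $\dhat$ is regular, then at $\ah$ all types above $\mu_b$ participate and all types below abstain. At any smaller threshold, an interval of types just above $\mu_b$ abstains. At any larger threshold, an interval just below $\mu_b$ participates.
\end{enumerate}
\end{proposition}
\begin{proof}
Raising $\alpha$ shifts the score upward and keeps its slope, so Lemma~\ref{lem:compare}(a) gives (a). At regular $d$, raising $\mu$ increases both the score and its slope. Also $y(t_0;d,\mu)$ tends to $-\infty$ as $\mu\to0$ and to $+\infty$ as $\mu\to1$. This gives (b). For (c), the sign of $y(t;\dhat,\mu)+\dhat$ is that of $\mu-\mu_b$ for every $t$, and the cheapest trial costs $\ah$. The last two claims hold because $\Phi(y)\to\alpha$ uniformly in $t$ as $\mu\to\mu_b$.
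\end{proof}

This recovers the qualitative picture of~\cite{hcc}, including the fact that $\ah$ weakly dominates all stricter thresholds. To locate $\alpha^*$ we need to know how \emph{fast} approval changes. Since $A$ is discontinuous, we follow its level sets.

\begin{definition}[Cutoff Type and Speed]
For regular $d$ and $p\in(0,1)$, the cutoff type is $m(p,d)=\sup\{\mu:A(d,\mu)<p\}$. Its speed is $v(p,d)=\partial_dm(p,d)/\sigma_b$.
\end{definition}

Types below $m$ are approved with probability less than $p$, and types above $m$ with probability at least $p$. Statements about $v$ refer to points where the derivative exists.

\begin{lemma}\label{lem:lip}
On the regular values of $d$, the function $m(p,\cdot)$ is non-decreasing and $(2\sigma_b/t_0)$-Lipschitz. If $m=m(p,d)>\mu_b$, then
\begin{equation}\label{eq:vlow}
v(p,d)\ \ge\ \Big(\max_{t\in[t_0,\tb]}\big[\tau(t;d,m)+\tau(t;0,m)\big]\Big)^{-1}.
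\end{equation}
\end{lemma}

The next lemma separates the two scales. Ineffective cutoffs move at speed about $1/t_0$, while effective cutoffs move at speed about $1/\tb$.

\begin{lemma}\label{lem:speed}
Under Assumption~\ref{as:reg}, let $\ah<\alpha<1/2$ and $m=m(p,d)$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $p<\alpha$, then $m<\mu_b$, $m\in W$, and $(1+\frac23\eps)^{-1}\le t_0v\le(1-\frac23\eps)^{-1}$.
\item If $p>\alpha$, then $m>\mu_b$ and $\tb\,v\le4/\sqrt{(p-\alpha)(1-p)}$.
\item If $\alpha<p\le1-\ah$, then $m\in W$ and $\tb\,v\ge1/3$.
\end{enumerate}
\end{lemma}
\begin{proofsketch}
The main point is (b). Lemma~\ref{lem:compare}(b) bounds the speed by $2/t_+$, where $t_+$ is the largest best response of the cutoff type. If $t_+$ were much smaller than $\tb$, additional power would be cheap. The agent would then stop at $t_+$ only if its pass probability were close to $\alpha$ or to $1$. That probability is also close to $p$, because an indifferent agent's gain in pass probability equals its extra cost.
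\end{proofsketch}

For strict tests we can identify the speed exactly in the limit.

\begin{lemma}\label{lem:limit}
Along a small-threshold sequence, fix $\zeta\in(0,1/2)$ and let $\underline d\to\infty$. Then $\tb\,v(p,d)\to1$ uniformly over $p\in[\zeta,1-\zeta]$ and $\underline d\le d<\dhat$.
\end{lemma}

\section{Principal Equilibrium and Loss Dynamics}\label{sec:principal}

We rescale the two error rates and regard them as functions of $d$:
\begin{equation}\label{eq:psi}
G=\frac{\pi_0t_0}{\sigma_b}\,\FP,\qquad F=\frac{\pi_1\tb}{\sigma_b}\,\FN,\qquad \Psi=G+\gamma F,\qquad\text{so that}\quad\Loss=\frac{\lambda_{fp}\sigma_b}{\pi_0t_0}\,\Psi .
\end{equation}
For regular $d$, writing $A=\int_0^1\mathbf 1[A\ge p]\dd p$ gives
\begin{equation}\label{eq:layer}
\pi_0\FP=\int_0^1\big(Q(\mu_b)-Q(m(p,d))\big)_+\dd p,\qquad
\pi_1\FN=\int_0^1\big(Q(m(p,d))-Q(\mu_b)\big)_+\dd p .
\end{equation}
If $q$ is bounded, Lemma~\ref{lem:lip} shows that $G$ and $F$ are Lipschitz on the regular values. The change-of-variables formula for monotone Lipschitz maps and Fubini's theorem then give
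\begin{equation}\label{eq:deriv}
-G'(d)=t_0\int_{\{p:\,m<\mu_b\}}q(m)\,v\dd p,\qquad
F'(d)=\tb\int_{\{p:\,m>\mu_b\}}q(m)\,v\dd p .
\end{equation}
Here and below, statements about $G'$ and $F'$ hold for almost every $d$.

\subsection{False Positive Loss}

\begin{theorem}\label{thm:fp}
Under Assumption~\ref{as:reg}, $G=0$ for $\alpha\le\ah$, and for $\ah<\alpha<1/2$,
\[
\frac{6M}{7H}\,\alpha\ \le\ -G'(d)\ \le\ \frac{6M}{5}\,\alpha .
\]
Along a small-threshold sequence, $-G'(d)=(1+o(1))\,q_b\,\alpha$ uniformly on this range.
\end{theorem}
\begin{proof}
The first claim follows from Proposition~\ref{prop:mono}. By Lemma~\ref{lem:speed}, the first integral in~\eqref{eq:deriv} runs over $p\in(0,\alpha)$. There $m\in W$ and $t_0v\in[6/7,6/5]$. Along a small-threshold sequence, $t_0v\to1$ and $q(m)\to q_b$ uniformly.
\end{proof}

\subsection{False Negative Loss}

\begin{theorem}\label{thm:fn}
Under Assumption~\ref{as:reg},
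\[
F'(d)\le4\pi M\ \text{ for }\ah<\alpha<\tfrac12,\qquad
F'(d)\ge\frac{M}{6H}\ \text{ for }\ah<\alpha\le\tfrac14 .
\]
Along a small-threshold sequence, for any $\underline d\to\infty$, we have $F'(d)\to q_b$ uniformly on $\underline d\le d<\dhat$.
\end{theorem}
\begin{proof}
The second integral in~\eqref{eq:deriv} runs over $p\in(\alpha,1)$. The upper bound follows from Lemma~\ref{lem:speed}(b) and $\int_\alpha^1((p-\alpha)(1-p))^{-1/2}\dd p=\pi$. The lower bound follows from Lemma~\ref{lem:speed}(c), since $1-\ah-\alpha\ge1/2$.

For the limit, fix a small $\zeta>0$. By Lemmas~\ref{lem:speed}(c) and~\ref{lem:limit}, the levels $p\in[\zeta,1-\zeta]$ contribute $(1-2\zeta)q_b+o(1)$. By Lemma~\ref{lem:speed}(b), the other levels contribute $O(M\sqrt\zeta)$. Now let $\zeta\to0$.
\end{proof}

To rule out very lenient thresholds, we also need to know that little false negative loss remains at $\alpha=1/2$. The proof is in Appendix~\ref{app:principal}.

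\begin{proposition}\label{prop:half}
Under Assumption~\ref{as:reg}, $F(0)\le3M$.
\end{proposition}

\subsection{Determining $\alpha^*$ -- The Optimal p-value Threshold}

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Under Assumption~\ref{as:reg}, an optimal threshold exists. Every optimal threshold satisfies
\[
\alpha^*\ \ge\ \max\Big\{\ah,\ \min\Big\{\frac{\gamma}{8H},\frac14\Big\}\Big\},
\qquad\text{and, if }H\gamma\le\frac1{60},\qquad
\alpha^*\ \le\ \max\{\ah,\ 15H\gamma\}.
\]
In particular, $\alpha^*=\ah$ if $15H\gamma\le\ah$. For every $\gamma$, the threshold $\alpha^*$ is within a factor $60H$ of $\min\{1,\max\{\ah,\gamma\}\}$.
\item Along a small-threshold sequence, every choice of optimal thresholds satisfies
\[
\alpha^*=\max\{\ah,\ (1+o(1))\gamma\}.
\]
Moreover, both for $\alpha=\alpha^*$ and for $\alpha=\ah$,
\[
\Loss(\alpha)=(1+o(1))\,\frac{\lambda_{fn}\,q_b\,\sigma_b}{\pi_1}\sqrt{\frac{2\log(1/\alpha)}{\nb}} .
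\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Proposition~\ref{prop:mono}, $\FP=0$ at $\ah$. A smaller threshold approves no type more often, and it strictly lowers the approval of an interval of effective types in $W$. So every $\alpha<\ah$ is strictly worse than $\ah$.

The loss is continuous on $[\ah,1/2]$ by~\eqref{eq:layer}. For $\alpha\ge1/2$, almost every type has a unique best response. Indeed, effective types participate and have positive scores, so~\eqref{eq:utility} is strictly concave in $t$. Ineffective types choose between $t_0$ and abstention, and at most two of them satisfy the indifference equation $y(t_0;d,\mu)=-\dhat$. By dominated convergence $\Loss$ is continuous on $[1/2,1]$ too, so a minimizer exists.

For $\ah<\alpha\le1/4$, Theorems~\ref{thm:fp} and~\ref{thm:fn} give
\[
-\Psi'(d)\le M\Big(\frac65\alpha-\frac{\gamma}{6H}\Big).
\]
This is negative when $\alpha\le\gamma/(8H)$. The loss is therefore strictly decreasing in $\alpha$ there, which proves the lower bound.

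For $\ah<\alpha<1/2$, the same theorems give
\begin{equation}\label{eq:incr}
-\Psi'(d)\ge M\Big(\frac{6\alpha}{7H}-4\pi\gamma\Big).
\end{equation}
This is positive when $\alpha\ge15H\gamma$. Suppose that $H\gamma\le1/60$, and put $\alpha_1=\max\{\ah,15H\gamma\}\le1/4$. Then $\Loss$ is strictly increasing on $[\alpha_1,1/2]$.

It remains to exclude $\alpha>1/2$. Let $a=\Phi^{-1}(3/4)<0.675$. Then $\int_0^a\Phi(-u)\dd u=a/4+\phi(0)-\phi(a)>0.24$. For $d\le0$, monotonicity of $G$, Proposition~\ref{prop:half} and~\eqref{eq:incr} give
\[
\Psi(d)\ge G(0)\ge\Psi(0)-3M\gamma
\ge\Psi(a)+\frac MH\Big(\frac67\cdot0.24-\frac{4\pi\cdot0.675+3}{60}\Big)>\Psi(a).
\]
Hence $\alpha^*\le\alpha_1$. If instead $H\gamma>1/60$, then $\alpha^*\le1\le60H\min\{1,\gamma\}$. The last two claims of (a) follow.

(b) Eventually $\alpha^*\in[\ah,\alpha_1]$ by (a), and $\alpha_1\to0$. On this interval, uniformly,
\[
-\Psi'(d)=q_b\big[(1+o(1))\alpha-(1+o(1))\gamma\big].
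\]
Fix $\zeta>0$. Eventually the loss is strictly decreasing on the part of the interval below $(1-\zeta)\gamma$, and strictly increasing on the part above $(1+\zeta)\gamma$. Thus $\max\{\ah,(1-\zeta)\gamma\}\le\alpha^*\le\max\{\ah,(1+\zeta)\gamma\}$, which proves the first claim.

Let $d$ be the critical value of $\alpha^*$ or of $\ah$, so that $d\to\infty$. Integrating $F'$ separately over $[0,\sqrt d]$ and $[\sqrt d,d]$, and using $F(0)\le3M$, gives $F(d)\sim q_bd$. The term $G(d)$ vanishes at $\ah$. If $\alpha^*>\ah$, then at $\alpha^*$ it is at most $\frac65M\int_d^\infty\Phi(-u)\dd u=o(\alpha^*)=o(\gamma)$. Hence $\Psi(d)\sim\gamma q_bd$. The formula for $\Loss$ follows from~\eqref{eq:psi} and $d\sim\sqrt{2\log(1/\alpha)}$.
\end{proof}

The improvement over the bound $\alpha^*\ge\ah$ can be polynomial. Fix the costs and weights, take $\nmax=\infty$ and $\nmin=\lceil\log^2R\rceil$, and let $R\to\infty$. Then
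\[
\ah=R^{-1+o(1)},\qquad \alpha^*\sim\rho\sqrt{\ah}=R^{-1/2+o(1)},\qquad \Loss(\ah)/\Loss(\alpha^*)\to\sqrt2 .
\]

Some condition on the prior is necessary for the upper bound. If $q$ vanishes on $W\cap(0,\mu_b)$, then $\FP=0$ for all $\alpha\le1/2$, because every ineffective entrant lies in $W$. The threshold $1/2$ then weakly dominates all smaller ones, however small $\ah$ and $\gamma$ are.

\subsection{Exact Binomial p-values}\label{sec:exact}

In the \emph{exact game}, the sample size and its bounds are integers (or $\nmax=\infty$). With $S_n$ the number of successes, the principal approves when $S_n\ge k_n$. Here $k_n$ is the least integer $k\ge0$ with $\Pr_{\mu_b}(S_n\ge k)\le\alpha$. Utilities and losses use the resulting binomial pass probabilities.

Approval need not be monotone in $\alpha$ in this game. For example, take $\mu_b=1/2$, $\mu=0.9$, $c_0=0$, $c/R=0.0361$ and $1\le n\le5$. At $\alpha=1/4$ the agent chooses $n=5$ and passes with probability $0.91854$. At $\alpha=1/2$ it chooses $n=1$ and passes with probability $0.9$. The asymptotic law nevertheless survives.

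\begin{theorem}\label{thm:exact}
Along a small-threshold sequence with $\nmin\ge(\log(1/\ah))^{20}$, the exact game has an optimal threshold, and every optimal threshold equals $(1+o(1))\max\{\ah,\gamma\}$.
\end{theorem}
\begin{proofsketch}
A best response in the exact game is nearly optimal under the normal approximation. A version of Lemma~\ref{lem:compare} with error terms places its approval probability between those of two nearby types. This shows that the two games have the same $F$ up to $o(1/\dhat)$. Changing $\alpha$ by a fixed factor changes $d$ by at least a constant times $1/\dhat$, so this accuracy suffices. The full proof is in Appendix~\ref{app:principal}. We have not optimized the exponent $20$.
\end{proofsketch}

\section{Illustration: Drug Approvals}

When $\nmax=\infty$, the two terms in Theorem~\ref{thm:main}(b) cross at the revenue
\[
R^\dagger=\frac{(c_0+c\nmin)^2}{\rho^2\,c\,\nmin}.
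\]
The larger term is $\ah$ for $R<R^\dagger$ and $\gamma$ for $R>R^\dagger$. Table~\ref{tab:drugs} evaluates $R^\dagger$ on the figures tabulated in~\cite{hcc}, with the illustrative choices $\nmin=400$ and $\rho=1$. Both regimes occur within the reported revenue ranges. These numbers are evaluations of the limiting formula, not computed equilibria, and Theorem~\ref{thm:main}(b) gives no rate of convergence.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Drug category & $c_0$ & $c$ & Reported range of $R$ & $R^\dagger$ (rounded)\\
\midrule
Oncology & 648 & 0.136 & 1,500--50,000 & 9,100\\
Cardiovascular & 141 & 0.128 & 1,000--10,000 & 720\\
Vaccine & 886 & 0.05 & 6,900--36,900 & 41,000\\
\bottomrule
\end{tabular}
\caption{Revenue at which $\gamma$ overtakes $\ah$, in millions of USD.}\label{tab:drugs}
\end{table}

\begin{thebibliography}{99}\small
\bibitem{hcc} S.~Hossain, Y.~Chen and Y.~Chen. Strategic hypothesis testing. arXiv:2508.03289, 2025.
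\bibitem{tetenov} A.~Tetenov. An economic theory of statistical testing. cemmap working paper CWP50/16, 2016.
\bibitem{bates23} S.~Bates, M.~I. Jordan, M.~Sklar and J.~A. Soloff. Incentive-theoretic Bayesian inference for collaborative science. arXiv:2307.03748, 2023.
\bibitem{viviano} D.~Viviano, K.~W\"uthrich and P.~Niehaus. A model of multiple hypothesis testing. arXiv:2104.13367.
\bibitem{bates22} S.~Bates, M.~I. Jordan, M.~Sklar and J.~A. Soloff. Principal-agent hypothesis testing. arXiv:2205.06812, 2022.
\bibitem{shi24} F.~C. Shi, S.~Bates and M.~J. Wainwright. Sharp results for hypothesis testing with risk-sensitive agents. arXiv:2412.16452, 2024.
\bibitem{shi25} F.~C. Shi, M.~J. Wainwright and S.~Bates. Instance-adaptive hypothesis tests with heterogeneous agents. arXiv:2510.21178, 2025.
\bibitem{artola} A.~Artola Velasco, S.~Tsirtsis and M.~Gomez-Rodriguez. Optimizing social utility in sequential experiments. arXiv:2605.06520, 2026.
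\bibitem{chugg} B.~Chugg, A.~Ghosh and A.~Ramdas. Principal-agent hypothesis testing under adaptive experimentation. arXiv:2610.38872, 2026.
\bibitem{braganza} O.~Braganza. A simple model suggesting economically rational sample-size choice drives irreproducibility. arXiv:1908.08702, 2019.
\bibitem{rubin} H.~Rubin and J.~Sethuraman. Bayes risk efficiency. \emph{Sankhy\=a A}, 27, 1965.
\bibitem{isakov} L.~Isakov, A.~W. Lo and V.~Montazerhodjat. Is the FDA too conservative or too aggressive? A Bayesian decision analysis of clinical trial design. \emph{Journal of Econometrics}, 211:117--136, 2019.
\bibitem{topkis} D.~M. Topkis. Minimizing a submodular function on a lattice. \emph{Operations Research}, 26:305--321, 1978.
\bibitem{milgrom} P.~Milgrom and C.~Shannon. Monotone comparative statics. \emph{Econometrica}, 62:157--180, 1994.
\bibitem{petrov} V.~V. Petrov. \emph{Sums of Independent Random Variables}. Springer, 1975.
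\bibitem{cgs} L.~H.~Y. Chen, L.~Goldstein and Q.-M. Shao. \emph{Normal Approximation by Stein's Method}. Springer, 2011.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.
\end{thebibliography}

\appendix

\section{Notation Table}

\begin{center}
\begin{tabular}{cl}
\toprule
Symbol & Meaning\\
\midrule
$d$, $\dhat$ & critical values $\Phi^{-1}(1-\alpha)$ and $\Phi^{-1}(1-\ah)$\\
$t$, $t_0$, $\tb$ & square roots of $n$, $\nmin$ and $\nb=\min\{\nmax,R/c\}$\\
$\kappa$ & cost of one sample in units of revenue, $c/R$\\
$y$, $s$, $\tau$ & score, its slope in $t$, and $\sigma\,\partial_\mu y$\\
$A(d,\mu)$ & approval probability under a best response\\
$m(p,d)$, $v(p,d)$ & cutoff type at approval level $p$, and its speed\\
$G$, $F$, $\Psi$ & rescaled false positive rate, false negative rate and loss\\
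$W$, $\eps$, $M$, $H$ & window and constants of Assumption~\ref{as:reg}\\
\bottomrule
\end{tabular}
\end{center}

\section{Omitted Proofs in Section~\ref{sec:agent}}\label{app:agent}

\paragraph{Proof of Lemma~\ref{lem:compare}}
\begin{proof}
(a) Let $y_1,y_2$ be optimal scores for $\ell_1,\ell_2$. We may assume $y_1>-\infty$. The trial that gives $y_1$ has strictly positive utility under $\ell_2$, so the second agent participates. Since $t_0$ is the cheapest trial, $y_2\ge\ell_2(t_0)$. If $s_1\le0$, then $y_1\le\ell_1(t_0)<y_2$ and we are done.

Now let both slopes be positive, and suppose that $y_2<y_1$. Then
\[
\ell_1(t_0)<\ell_2(t_0)\le y_2<y_1\le\ell_1(\tb)<\ell_2(\tb),
\]
so both agents can attain every score in $[y_2,y_1]$. Let $T_i=\ell_i^{-1}$. Agent $i$ has marginal cost $2\kappa T_i(y)/s_i$ per unit of score. Neither agent prefers the other's score, so
\begin{equation}\label{eq:revealed}
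\int_{y_2}^{y_1}\frac{2\kappa T_1(y)}{s_1}\dd y\ \le\ \Phi(y_1)-\Phi(y_2)\ \le\ \int_{y_2}^{y_1}\frac{2\kappa T_2(y)}{s_2}\dd y .
\end{equation}
On this interval, $s_2(T_1-T_2)=\ell_2(T_1)-\ell_1(T_1)>T_1(s_1-s_2)_+$. Hence $T_2<T_1$, and therefore $s_2(T_1-T_2)>T_2(s_1-s_2)$. This says that $T_1/s_1>T_2/s_2$, which contradicts~\eqref{eq:revealed}.

(b) Let $\ell_3$ be the line of slope $s_2$ through $(t^*,\ell_1(t^*))$. It lies weakly below $\ell_1$ to the left of $t^*$. Under $\ell_3$, the trial $t^*$ is therefore at least as good as abstention and every smaller trial. So some best response for $\ell_3$ has $t\ge t^*$. It costs at least as much as $t^*$, so its score is at least $\ell_1(t^*)$. Now apply (a) to the parallel lines $\ell_3<\ell_2$.
\end{proof}

\paragraph{Proof of Lemma~\ref{lem:lip}}
\begin{proof}
Monotonicity follows from Proposition~\ref{prop:mono}(a). Let $d<d'$ be regular. Take any types $\mu>m(p,d)$ and $\mu'>\mu+2\sigma_b(d'-d)/t_0$. Since $\tau\ge t_0/2$, the score of every trial increases strictly along the segment from $(d,\mu)$ to $(d',\mu')$. The slope increases too. Lemma~\ref{lem:compare}(a) gives $A(d',\mu')\ge A(d,\mu)\ge p$, so $m(p,d')\le\mu'$. This proves the Lipschitz bound, which is trivial if there are no such types in $(0,1)$.

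For~\eqref{eq:vlow}, let $w>0$ be smaller than its right-hand side. For small $\delta>0$, put $\ell_1=y(\cdot;d+\delta,m+w\sigma_b\delta)$ and $\ell_2=y(\cdot;d,m)$. Then $s_1>s_2>0$, and uniformly in $t$,
\[
\ell_2(t)-\ell_1(t)-t(s_1-s_2)=\frac{\delta\sigma_b}{\sigma(m)}\big[1-w\tau(t;d,m)-w\tau(t;0,m)\big]+O(\delta^2)>0 .
\]
The inequality persists if $m$ is replaced in $\ell_2$ by a slightly smaller type $\mu>\mu_b$. Lemma~\ref{lem:compare}(a) then gives $A(d+\delta,m+w\sigma_b\delta)\le A(d,\mu)<p$. Thus $m(p,d+\delta)\ge m+w\sigma_b\delta$, and $v\ge w$.
\end{proof}

\paragraph{Proof of Lemma~\ref{lem:speed}}
\begin{proof}
Since $\sigma$ is concave, $W$ is an interval. On $W$ we have
\[
|\sigma^2-\sigma_b^2|\le|\mu-\mu_b|\le\eps\sigma_b(\sigma_b+\sigma),
\]
so $|\sigma-\sigma_b|\le\eps\sigma_b$. In particular, $\sigma\ge\frac34\sigma_b$ on $W$.

(a) An ineffective type uses $t_0$ if $\Phi(y(t_0;d,\mu))>\ah$, and abstains if the reverse inequality is strict. This pass probability increases strictly to $\alpha$ as $\mu\uparrow\mu_b$. So for $p<\alpha$ we have $m<\mu_b$ and
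\[
y(t_0;d,m)=\Phi^{-1}(\max\{p,\ah\})\ge-\dhat .
\]
Differentiating the equality in $d$ gives $v=1/\tau(t_0;d,m)$. The inequality gives $0<\mu_b-m\le x-m\le\eps\sigma_b\sigma(m)$, so $m\in W$. By~\eqref{eq:tau}, $|\tau/t_0-1|\le\eps\sigma_b/(2\sigma(m))\le\frac23\eps$.

(b) The pass probability tends to $\alpha$ uniformly in $t$ as $\mu\downarrow\mu_b$. Hence $m>\mu_b$ when $p>\alpha$. All types near $m$ strictly prefer to participate, since the minimal trial passes with probability above $\alpha>\ah$. Let $t_-\le t_+$ be the smallest and largest best responses of type $m$, and let $y_-\le y_+$ be their scores. Limits of best responses are best responses. Approaching $m$ from each side therefore gives
\begin{equation}\label{eq:bracket}
\Phi(y_-)\le p\le\Phi(y_+).
\end{equation}

Take any $w>1/\tau(t_+;d,m)$. For small $\delta>0$, moving from $(d,m)$ to $(d+\delta,m+w\sigma_b\delta)$ increases both the slope and the score of $t_+$. By Lemma~\ref{lem:compare}(b), the new approval probability is at least $\Phi(y_+)\ge p$. So $m(p,d+\delta)\le m+w\sigma_b\delta$, and
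\begin{equation}\label{eq:vup}
v\le1/\tau(t_+;d,m)\le2/t_+ .
\end{equation}
It remains to show that
\begin{equation}\label{eq:large}
(p-\alpha)(1-p)\le4\,t_+^2/\tb^{\,2}.
\end{equation}
This is trivial if $t_+=\tb$, so assume $t_+<\tb$. Put $X=\kappa t_+^2$, $P=\Phi(y_+)$, $s=s(m)$ and $\sigma=\sigma(m)$. Indifference between $t_-$ and $t_+$ gives
\begin{equation}\label{eq:jump}
P-p\le\Phi(y_+)-\Phi(y_-)=\kappa(t_+^2-t_-^2)\le X .
\end{equation}
The right derivative of the utility at $t_+$ is at most $0$, so $st_+\phi(y_+)\le2X$. Concavity of $\sigma(\cdot)$ gives $\sigma-\sigma_b\le(m-\mu_b)/(2\sigma_b)$, and hence
\[
y_++d=st_++\frac{d(\sigma-\sigma_b)}{\sigma}\le st_++\frac{ds}{2\sigma_b}\le\Big(1+\frac\eps2\Big)st_+\le\frac98\,st_+ .
\]
The normal hazard rate $\phi/(1-\Phi)$ is increasing, so
\[
(y_++d)\frac{\phi(y_+)}{1-P}\ \ge\ \int_{-d}^{y_+}\frac{\phi(u)}{1-\Phi(u)}\dd u\ \ge\ P-\alpha\ \ge\ p-\alpha .
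\]
Together these give $(p-\alpha)(1-P)\le\frac94X$. With~\eqref{eq:jump} we obtain $(p-\alpha)(1-p)\le\frac{13}4X$. Since $\kappa\le1/\tb^{\,2}$, this proves~\eqref{eq:large}.

(c) A type to the right of $W$ has $y(t_0;d,\mu)>\dhat$, so its approval probability exceeds $1-\ah\ge p$. Hence $m\in W$. For the critical values $d$ and $0$, and for every $t$, both $m$ and $x$ lie between $\mu_b$ and $\mu_b+\eps\sigma_b(\sigma_b+\sigma)$. By~\eqref{eq:tau},
\begin{equation}\label{eq:tauclose}
\Big|\frac{\tau(t;d',m)}{t}-1\Big|\le\frac{\eps\sigma_b(\sigma_b+\sigma)}{2\sigma^2}\le2\eps\qquad\text{for }d'\in\{0,d\}.
\end{equation}
The maximum in~\eqref{eq:vlow} is therefore at most $2(1+2\eps)\tb\le3\tb$.
\end{proof}

\paragraph{Proof of Lemma~\ref{lem:limit}}
\begin{proof}
Choose any admissible $(p,d)$ for each instance, and keep the notation of the previous proof. Eventually $\alpha<p\le1-\ah$. By~\eqref{eq:tauclose}, $\tau(t):=\tau(t;d,m)$ equals $(1+o(1))t$ uniformly in $t$. By passing to subsequences, it suffices to treat two cases.

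\emph{Case 1: $t_-=\tb$.} By~\eqref{eq:bracket}, the function $d'\mapsto\Phi(y(\tb;d',m(p,d')))$ is at least $p$ near $d$ and equals $p$ at $d$. Its derivative at $d$ vanishes, so $v=1/\tau(\tb)$.

\emph{Case 2: $t_-<\tb$.} Put $b=d\sigma_b/\sigma(m)$. Then $b\to\infty$, and $st=y+b$ for every trial. Any best response $t<\tb$ satisfies
\[
(y+b)\phi(y)=st\,\phi(y)\le2\kappa t^2\le2,
\]
which forces $|y|\to\infty$. Since $\Phi(y_-)\le1-\zeta$, we get $y_-\to-\infty$.

Let $t^\sharp$ be any best response whose score satisfies $\Phi(y^\sharp)\ge p$. Indifference gives
\begin{equation}\label{eq:sharp}
\kappa(t^\sharp)^2\ge\Phi(y^\sharp)-\Phi(y_-)\ge\zeta-o(1).
\end{equation}
Whenever $t^\sharp<\tb$ along a subsequence, we have $y^\sharp\to+\infty$ there, and the middle term of~\eqref{eq:sharp} tends to $1$. Since $\kappa\tb^{\,2}\le1$, it follows in all cases that $t^\sharp/\tb\to1$. Taking $t^\sharp=t_+$ in~\eqref{eq:vup} gives $\limsup\tb\,v\le1$.

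We next show that $t_-/t^\sharp\to0$. If $t_-=t_0$, this follows from $\kappa t_0^2\le\ah\to0$ and~\eqref{eq:sharp}. Otherwise $t_-$ is an interior maximum, so
\[
s\phi(y_-)=2\kappa t_-\qquad\text{and}\qquad-s^2y_-\phi(y_-)\le2\kappa .
\]
Hence $st_-\le1/|y_-|\to0$, while $st^\sharp=y^\sharp+b\to\infty$. This proves the claim. Because $t_-<\tb$ and $t^\sharp>t_0$, the one-sided first-order conditions give $s\phi(y_-)\le2\kappa t_-$ and $s\phi(y^\sharp)\ge2\kappa t^\sharp$. Therefore
\begin{equation}\label{eq:ratio}
\phi(y_-)/\phi(y^\sharp)\le t_-/t^\sharp\to0 .
\end{equation}

Finally, we make a particular choice of $t^\sharp$ within each instance. Let $d^{(j)}\downarrow d$, and let $t^{(j)}$ be the largest best response of type $m(p,d^{(j)})$ at $d^{(j)}$. Along a subsequence, $t^{(j)}$ converges to a best response $t^\sharp$ of type $m$ at $d$. By~\eqref{eq:bracket}, $\Phi(y^\sharp)\ge p$. Write $\Pi(t,d')=\Phi(y(t;d',m(p,d')))$. Adding the optimality conditions of $t^{(j)}$ at $d^{(j)}$ and of $t_-$ at $d$ cancels the costs:
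\[
\Pi(t^{(j)},d^{(j)})-\Pi(t^{(j)},d)\ \ge\ \Pi(t_-,d^{(j)})-\Pi(t_-,d).
\]
Divide by $d^{(j)}-d$ and let $j\to\infty$. After removing the factor $\sigma_b/\sigma(m)$, we obtain
\[
\phi(y^\sharp)\big(v\tau(t^\sharp)-1\big)\ \ge\ \phi(y_-)\big(v\tau(t_-)-1\big)\ \ge\ -\phi(y_-).
\]
By~\eqref{eq:ratio}, $v\tau(t^\sharp)\ge1-o(1)$. Hence $\liminf\tb\,v\ge1$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:principal}}\label{app:principal}

\paragraph{Proof of Proposition~\ref{prop:half}}
\begin{proof}
Let $d=0$. Only levels $p>1/2$ contribute to $\FN$ in~\eqref{eq:layer}. For such $p$, the type $m=m(p,0)>\mu_b$ has strictly concave utility and so has a unique best response $t$. The argument for~\eqref{eq:bracket} shows that its score is $st=y:=\Phi^{-1}(p)$.

We have $y\phi(y)\le2t^2/\tb^{\,2}$. This follows from the first-order condition if $t<\tb$, and is trivial if $t=\tb$. Hence $s\le\sqrt{2y/\phi(y)}\,/\,\tb$. Next, $\sigma=\sigma(m)$ satisfies $\sigma^2\le\sigma_b^2+(m-\mu_b)=\sigma_b^2+s\sigma$. So
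\[
\sigma\le\sigma_b+s\le\sigma_b+y/t_0\le\sigma_b(1+y/2),
\]
where we used $\sigma_bt_0\ge4\dhat>2$. Since $m-\mu_b=s\sigma$, equation~\eqref{eq:layer} gives
\[
F(0)\le M\int_0^\infty\sqrt{2y\phi(y)}\,\Big(1+\frac y2\Big)\dd y
=M\Big(\frac8\pi\Big)^{1/4}\big(\Gamma(\tfrac34)+\Gamma(\tfrac54)\big)<3M.\qedhere
\]
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:exact}}
We use two classical results on $S_n\sim\mathrm{Bin}(n,\mu)$. Hoeffding's inequality~\cite{hoeffding} states that $\Pr(S_n\le n\mu-u\sqrt n)\le e^{-2u^2}$ for $u\ge0$. Cram\'er's moderate deviation theorem (see~\cite[Chapter~VIII]{petrov} and~\cite[Chapter~11]{cgs}) gives, for each compact $J\subset(0,1)$, a constant $C_J$ such that
\begin{equation}\label{eq:cramer}
\left|\frac{\Pr\big(\pm(S_n-n\mu)\ge u\,\sigma(\mu)\sqrt n\big)}{\Phi(-u)}-1\right|\le\frac{C_J(1+u^3)}{\sqrt n}
\qquad\text{for }\mu\in J,\ \ 0\le u\le n^{1/6}/C_J .
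\end{equation}

\begin{proof}
A tilde marks a quantity in the exact game. Only the sizes $n\le R/c$ can be chosen, and as $\alpha$ varies they give finitely many families of tests. For each family, the utilities of distinct actions are distinct polynomials in $\mu$, as their values at $\mu=0$ show. Ties therefore occur for only finitely many types. So the loss takes finitely many values, and a minimizer exists.

Write $D=\dhat$ and $\eta=D^{-16}$. Since $\log(1/\ah)\ge D^2/2$, each of $D^3/\sqrt{\nmin}$, $\ah$ and $\kappa$ is $o(\eta)$. Fix a compact interval $J\subset(0,1)$ with $\mu_b$ in its interior, and a constant $K\ge2$ to be chosen in Step~6. Unless stated otherwise, $d\in[1,KD]$ and all estimates are uniform on this range. Eventually every value in $[0,KD+1]$ is regular.

\medskip\noindent\textbf{Step 1: pass probabilities.}
The normal hazard rate is bounded away from zero on $[-1,\infty)$. So~\eqref{eq:cramer} gives
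\[
\Pr\big(S_n\ge n\mu+u\,\sigma(\mu)\sqrt n\big)=\Phi(-u+o(\eta))
\]
uniformly for $\mu\in J$, $n\ge\nmin$ and $|u|=O(D)$. Applying this at $\mu_b$ shows that $k_n=n\mu_b+(d+o(\eta))\sigma_b\sqrt n$.

Let $\widetilde P$ be the exact pass probability of a trial with score $y$ for a type in $J$. If $|y|\le2D$, then $\widetilde P=\Phi(y+o(\eta))$. If $y<-2D$, then $\widetilde P$ and $\Phi(y)$ are both below $\Phi(1-2D)<\ah$. If $y>2D$, both exceed $1-\ah$. In all cases,
\begin{equation}\label{eq:absolute}
|\widetilde P-\Phi(y)|=o(\eta).
\end{equation}

\medskip\noindent\textbf{Step 2: false positives.}
We claim that
\begin{equation}\label{eq:sandwich}
G(d+\eta)\le\widetilde G(d)\le G(d-\eta).
\end{equation}
At the left endpoint of $J$, all scores are eventually below $-2D$. Pass probabilities are monotone in $\mu$, so types to the left of $J$ abstain in both games.

Consider an ineffective type in $J$. If it enters the exact game with trial $t$, then Step~1 gives
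\[
\ah\le\widetilde P<\Phi(y(t;d-\eta,\mu))\le\Phi(y(t_0;d-\eta,\mu)).
\]
So $\widetilde A(d,\mu)\le A(d-\eta,\mu)$. Conversely, suppose it enters the approximate game at $d+\eta$. By Step~1, its minimal exact trial at $d$ passes with probability greater than $A(d+\eta,\mu)\ge\ah$. It therefore enters the exact game, and its best response passes at least as often as the cheapest trial. This proves~\eqref{eq:sandwich}.

The pass probability of the minimal exact trial is monotone in $\alpha$. So the same argument gives
\begin{equation}\label{eq:lenient}
\widetilde G(d)\ge G(1+\eta)\ge G(2)\qquad\text{for all }d\le1 .
\end{equation}
By Theorem~\ref{thm:fp}, $G(2)$ is bounded away from zero.

\medskip\noindent\textbf{Step 3: strong types.}
Index effective types by $\theta>0$ through $\mu=\mu_b+\sigma_b\theta/\tb$. Then $F=\int(1-A)q(\mu)\dd\theta$, and likewise for $\widetilde F$.

Suppose that $u=\theta/(d+1)\ge1$, and consider the allowed size $n=\max\{\nmin,\lceil\nb u^{-3/2}\rceil\}$. Its cost in units of $R$ is at most $\ah+u^{-3/2}$. Also $\sqrt n(\mu-\mu_b)\ge\sigma_b(d+1)u^{1/4}$ and $k_n\le n\mu_b+(d+1)\sigma_b\sqrt n$. In either game, this trial fails with probability at most $\exp(-2\sigma_b^2(u^{1/4}-1)^2)$. This follows from Hoeffding's inequality in the exact game, and from $\sigma\le1/2$ and $\Phi(-y)\le e^{-y^2/2}$ in the approximate game.

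Hence there is a constant $u_0$, depending only on $\mu_b$, such that for $u\ge u_0$ this trial has utility at least $1-2u^{-3/2}-\ah>0$. A best response does at least as well and costs at least $\ah$. So $1-A$ and $1-\widetilde A$ are at most $2u^{-3/2}$ for $u\ge u_0$. Integration gives
\begin{equation}\label{eq:linear}
\widetilde F(d)\le C_0(d+1),
\end{equation}
where $C_0$ depends only on $\mu_b$ and $M$, and not on $K$. It also shows that the types $\theta\ge\Theta:=D^6$ contribute $O(D^{3/2}\Theta^{-1/2})=o(1/D)$ to each of $F$ and $\widetilde F$.

\medskip\noindent\textbf{Step 4: the remaining effective types.}
Eventually all types $\theta\le2\Theta$ lie in $J$. Call a trial in $[t_0,\tb]$ \emph{nearly optimal} if its approximate utility is within $\eta$ of the best over that interval. In either game, the approval probability of such a type is within $\eta$ of $\Phi(y)$ for some nearly optimal trial. If the type participates, take its chosen trial. This works by~\eqref{eq:absolute}, and because rounding a real size upward raises the score and costs at most $\kappa$. If it abstains, take $t_0$. In the game considered, no trial then has positive utility, while $t_0$ has utility at least $-\ah$ and pass probability at most $\ah$.

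Put $\xi=\sqrt\eta$ and $r=(1+\xi)^2$, and consider types $\theta_1$ and $\theta_2=r\theta_1$. By~\eqref{eq:tau}, the derivative of $\log s$ with respect to $\log\theta$ is $\tau(t;0,\mu)/t\ge1/2$. So $s_2\ge(1+\xi)s_1$, and the score lines satisfy $\ell_2>\ell_1$. Suppose that nearly optimal trials for these types have scores $y_2<y_1$, and let $\Delta=\Phi(y_1)-\Phi(y_2)$. The inequalities~\eqref{eq:revealed} hold up to an error $\eta$, and $T_2<T_1$. Therefore
\[
\Delta-\eta\le\int_{y_2}^{y_1}\frac{2\kappa T_2}{s_2}\dd y\le\frac1{1+\xi}\int_{y_2}^{y_1}\frac{2\kappa T_1}{s_1}\dd y\le\frac{\Delta+\eta}{1+\xi},
\]
which gives $\Delta\le3\xi$. Writing approval probabilities as functions of $\theta$, we conclude that
\[
A(\theta/r)-5\xi\le\widetilde A(\theta)\le A(r\theta)+5\xi\qquad\text{for }0<\theta\le\Theta .
\]
Since $A$ is non-decreasing with values in $[0,1]$, a change of variables gives
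\[
\int_0^\Theta|\widetilde A-A|\dd\theta\le\int_0^\Theta\big[A(r\theta)-A(\theta/r)\big]\dd\theta+5\xi\Theta=O(\xi\Theta)=O(D^{-2}).
\]
With Step~3, this yields $|\widetilde F-F|=o(1/D)$. Put $\Psi_\pm(d)=G(d\pm\eta)+\gamma F(d)$. By~\eqref{eq:sandwich},
\begin{equation}\label{eq:transfer}
\Psi_+(d)-o(\gamma/D)\ \le\ \widetilde\Psi(d)\ \le\ \Psi_-(d)+o(\gamma/D).
\end{equation}

\medskip\noindent\textbf{Step 5: critical values in $[1,KD]$.}
We first extend the lower bound on $F'$ to this range. For $p\in[1/2,3/4]$ we have $p>\alpha$, so $m>\mu_b$. Since $KD/t_0\to0$, any fixed type above $\mu_b$ passes the minimal trial with probability tending to $1$. Hence $m\to\mu_b$. Also $x\to\mu_b$, so $\tau/t\to1$. Now~\eqref{eq:vlow} gives $\tb\,v\ge1/2-o(1)$, and~\eqref{eq:deriv} gives $F'\ge q_b/9$ eventually.

Since $\eta D\to0$, Theorem~\ref{thm:fp} gives $-G'(d+\eta)=(1+o(1))q_b\Phi(-d)$ when $d+\eta<D$. When $d+\eta>D$, this derivative is zero.

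Let $\alpha^\circ=\max\{\ah,\gamma\}$ and fix $\zeta\in(0,1/4)$. For $j=0,\pm1,\pm2$, let $d_j$ be the critical value of $(1+j\zeta)\alpha^\circ$. Then $d_0\to\infty$, $d_0\le D$ and $d_j=d_0+o(1)$. The normal hazard rate at $d\ge0$ is at most $d+1$. So consecutive values $d_j$ differ by at least $c_\zeta/D$ for some constant $c_\zeta>0$.

\emph{Lenient side.} On $[1,d_1]$ we have $d+\eta<D$, and eventually
\[
-\Psi_+'(d)=(1+o(1))q_b\Phi(-d)-\gamma F'(d)\ge q_b\zeta\alpha^\circ/2 .
\]
For $d\ge d_0-1$ this holds because $F'\to q_b$. For $d<d_0-1$ it holds because $F'\le4\pi M$ and $\Phi(-d)/\alpha^\circ\to\infty$. Moreover, $\Psi_-(d_1)-\Psi_+(d_1)=O(\eta\alpha^\circ)$. The increase of $\Psi_+$ from $d_1$ to $d_2$ is at least a constant times $\alpha^\circ/D$, which exceeds this difference and the errors in~\eqref{eq:transfer}. So $\widetilde\Psi(d)>\widetilde\Psi(d_1)$ for all $d\in[1,d_2]$.

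\emph{Strict side.} On $[d_{-1},KD]$ we eventually have $\Psi_+'\ge q_b\zeta\gamma/3$. If $d+\eta>D$, this follows from $F'\ge q_b/9$. If $d+\eta<D$, then $\ah<\Phi(-d)\le(1-\zeta)\alpha^\circ$. In that case $\alpha^\circ=\gamma$, and $\Psi_+'\ge q_b\gamma(\zeta-o(1))$ by Theorem~\ref{thm:fn}. We also have
\begin{equation}\label{eq:small}
\Psi_-(d_{-1})-\Psi_+(d_{-1})=O(\eta\gamma)\qquad\text{and}\qquad G(d_{-1}-\eta)=o(\gamma).
\end{equation}
Indeed, both quantities vanish if $\alpha^\circ=\ah$, and Theorem~\ref{thm:fp} bounds them if $\alpha^\circ=\gamma$. The increase of $\Psi_+$ from $d_{-1}$ to $d_{-2}$ is at least a constant times $\gamma/D$. By~\eqref{eq:transfer}, $\widetilde\Psi(d)>\widetilde\Psi(d_{-1})$ for all $d\in[d_{-2},KD]$.

\medskip\noindent\textbf{Step 6: all other critical values.}
By~\eqref{eq:sandwich}, \eqref{eq:linear} and~\eqref{eq:small},
\[
\widetilde\Psi(d_{-1})\le(1+o(1))\,C_0\gamma d_0 .
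\]
This tends to $0$ because $\gamma\le\Phi(-d_0)$. So~\eqref{eq:lenient} excludes every $d\le1$.

At $d=KD$, every type $\theta\le KD/2$ passes every trial of size at most $\nb$ with probability $o(1)$, by~\eqref{eq:score} and~\eqref{eq:absolute}. Raising $d$ cannot increase these probabilities. Hence $\widetilde F(d)\ge(1-o(1))q_bKD/2$ for all $d\ge KD$. Choose $K=\max\{2,4C_0/q_b\}$. Then
\[
\widetilde\Psi(d)\ge(2-o(1))C_0\gamma D>\widetilde\Psi(d_{-1})\qquad\text{for all }d\ge KD .
\]

Every optimal threshold of the exact game thus eventually lies between $(1-2\zeta)\alpha^\circ$ and $(1+2\zeta)\alpha^\circ$. Since $\zeta$ was arbitrary, the theorem follows.
\end{proof}

\end{document}
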